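\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newtheorem*{assA}{Assumption A}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Oh}{\mathcal O}
\newcommand{\WW}{\mathcal W}
\newcommand{\HH}{\mathcal H}
\newcommand{\TT}{\mathcal T}
\newcommand{\NN}{\mathcal N}
\newcommand{\FF}{\mathcal F}
\newcommand{\Diag}{\mathsf{Diag}}
\newcommand{\tr}{\mathsf{trace}}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{\bf Standard-Form Tikhonov Regularization with Cauchy and
Vandermonde Matrices and its Accurate Solution in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} The structured condition number of a Tikhonov
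regularization problem with a Cauchy or Vandermonde matrix can be far
smaller than the unstructured one. We prove that the accuracy it promises
can be attained in nearly linear time. Let $A$ be such a matrix, of size
$m\times n$ with $m+n\le2^p$, whose nodes are arbitrary complex numbers of
modulus at most $2^p$ at mutual distances at least $2^{-p}$. Let the
problem be in standard form, with parameter $\lambda=0$ (least squares) or
$|\log\lambda|\le2^p$. A deterministic algorithm computes the solution in
$(m+n)p^{\Oh(1)}$ bit operations, with a normwise relative error of at most
$2^{-p}$ times the structured condition number, however ill-conditioned $A$
is. Under the same assumptions on $A$, any one singular value is computed
with relative error $\e$ in $(m+n)(p/\e)^{\Oh(1)}$ bit operations. The main
step is to show that the orthogonal projector onto weighted polynomials on
any finite planar set has exponentially decaying singular values in its
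well-separated blocks, uniformly in the weights and the degree. The cost
bounds are asymptotic and their exponents are large.
\end{quote}

{\small\noindent{\bf Keywords:} Tikhonov regularization, Cauchy matrix,
Vandermonde matrix, structured condition number, relative accuracy,
hierarchical matrix.

\smallskip\noindent
{\bf AMS Subject Classification:} 15A12, 65F20, 65F22, 65F35, 65Y20.}

\section{Introduction}

Given $A\in\C^{m\times n}$, $b\in\C^m$ and $\lambda>0$, the Tikhonov
regularization problem in standard form \cite{Hansen} is
\begin{equation}\label{tik}
\min_x\left\{\|Ax-b\|_2^2+\lambda^2\|x\|_2^2\right\}.
\end{equation}
Its solution and residual are
\[
x_\lambda=A_\lambda^\dagger b,\qquad r_\lambda=b-Ax_\lambda,
\qquad\text{where}\quad A_\lambda^\dagger=(A^*A+\lambda^2I)^{-1}A^*.
\]
For $\lambda=0$ we let $A_0^\dagger$ be the Moore--Penrose inverse, so that
the least squares (LS) problem is included. We study \eqref{tik} for the
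scaled Cauchy and scaled Vandermonde matrices
\begin{equation}\label{classes}
A=\left[\frac{\alpha_i\beta_j}{u_i-v_j}\right]
\qquad\text{and}\qquad A=\left[\beta_ja_j^{\,i-1}\right],
\end{equation}
and for their transposes. The numbers $u_i,v_j$, or $a_j$, are the
\emph{nodes}. These matrices describe weighted fitting by polynomials and
by rational functions with given poles. Their condition numbers are often
exponential in the dimension.

Diao, Wei and Qiao \cite{DWQ} derived the structured condition numbers of
these problems, in which the nodes are perturbed instead of the entries;
see also Meng and Zheng \cite{MZ}. For a $10\times8$ Hilbert matrix with a
small $\lambda$, they report a structured normwise condition number of $39$
against an unstructured one of $2.9\cdot10^8$ \cite[Table 7]{DWQ}. The
Jacobian that defines their normwise number $\kappa^{\sf Reg}_{\mathcal S}$
contains $A_\lambda^\dagger$ as a block, so that
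$\kappa^{\sf Reg}_{\mathcal S}\ge
\|A_\lambda^\dagger\|_2\|b\|_2/\|x_\lambda\|_2$. A computed solution with
\begin{equation}\label{goal}
\|\widehat x-x_\lambda\|_2\le2^{-p}\,\|A_\lambda^\dagger\|_2\,\|b\|_2
\end{equation}
therefore has relative error at most
$2^{-p}\kappa^{\sf Reg}_{\mathcal S}$. A relative perturbation of size
$2^{-p}$ in $b$ alone can cause an error as large as this. Normwise
backward stability does not imply \eqref{goal}. It is natural to ask what
\eqref{goal} costs.

Two lines of earlier work bear on this question. The first obtains accuracy
from rank-revealing decompositions. Demmel \cite{Demmel} computed the
singular values of the matrices \eqref{classes} to high relative accuracy
in cubic time; see \cite[Table 1]{DDHK}. Dopico and Molera \cite{DM}
treated square systems. The closest result to ours is that of
Castro-Gonz\'alez, Ceballos, Dopico and Molera \cite{CCDM}, who solve the
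LS problem with $m\ge n$ in $\Oh(mn^2)$ operations. Their error bound has
the form \eqref{goal}, multiplied by the condition numbers of the outer
factors of the decomposition.

The second line obtains speed from displacement structure \cite{Pan}. The
classical algorithms use a nearly linear number of arithmetic operations,
but the bit complexity bounds of Pan and Tsigaridas \cite{PT} for square
systems are at least quadratic. Wilber, Epperly and Barnett \cite{WEB} gave
a superfast LS solver for nodes on the unit circle, assuming that the
condition number of $A$ is well below the reciprocal of the machine
precision. When the nodes are scattered in the plane, the normal equations
need not have a small displacement rank. For this case we know of no nearly
linear LS algorithm, even in exact arithmetic.

In this paper we obtain accuracy and speed together. Let $N=m+n$ and
suppose the following.

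\begin{assA}
The integer $p$ satisfies $N\le2^p$. The nodes are complex numbers of
modulus at most $2^p$, and any two of them are at distance at least
$2^{-p}$. The logarithms of $|\alpha_i|$, of $|\beta_j|$ and, unless
$\lambda=0$, of $\lambda$ lie in $[-2^p,2^p]$.
\end{assA}

\noindent We prove that \eqref{goal} is attained deterministically in
$Np^{\Oh(1)}$ bit operations, using numbers of $\Oh(p)$ bits
(Theorems~\ref{th:cauchy} and~\ref{th:vdm}). If the nodes are polynomially
bounded and separated and $\Oh(\log N)$ digits are wanted, the cost is
$N(\log N)^{\Oh(1)}$, even when $\lambda$ is exponentially small. Any one
singular value is computed with relative error $\e$ in $N(p/\e)^{\Oh(1)}$
bit operations (Theorem~\ref{th:svd}).

The proof views \eqref{tik} as an orthogonal projection onto a space of
weighted polynomials, and it has two new ingredients.
Theorem~\ref{th:rank} shows that the well-separated blocks of the projector
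have low numerical rank, whatever the nodes, the weights and the degree. On
a line or a circle this follows from the Christoffel--Darboux formula and
displacement bounds such as those of \cite{BT}, but no such formula is
available for general planar nodes. Theorem~\ref{th:select} finds, in
nearly linear time, interpolation nodes whose weighted Lagrange basis is
polynomially bounded. This removes the exponential ill-conditioning.

Several tools are borrowed. They are multipole expansions \cite{GR},
hierarchical matrix arithmetic \cite{GH}, truncated and homotopic Newton
iterations \cite{HKT,Pan}, the exponential conjugation of Combes and Thomas
\cite{CT}, the iterated Caccioppoli inequality of Bebendorf and Hackbusch
\cite{BH}, the constrained equilibrium problem \cite{Rakhmanov,DS}, and
iterated rounding in the manner of Beck and Fiala \cite{BF}.

We write $[x;y]$ for two stacked vectors, $\Diag(d)$ for a diagonal matrix,
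and $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values of $M$,
continued by zeros. For index sets $X$ and $Y$, $M_{XY}$ is the
corresponding submatrix and $\mathbf 1_X$ is the indicator vector. A norm
without subscript is the Euclidean or spectral norm. Scalar functions act
on vectors componentwise. The letter $C$ denotes absolute constants, whose
values may differ.

Section~\ref{sec:pre} collects preliminaries. The two ingredients are
proved in Sections~\ref{sec:rank} and~\ref{sec:select}, and they are
combined in Section~\ref{sec:alg}. An example and some concluding remarks
follow.

\section{Preliminaries}\label{sec:pre}

We fix the model of computation, rewrite \eqref{tik} in terms of
polynomials, and record what is needed about hierarchical matrices.

\subsection{The model of computation}

We use a random access machine and floating point numbers with $\Oh(p)$
bits in the significand and in the exponent. The data are given in this
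format. An arithmetic operation or elementary function costs $p^{\Oh(1)}$
bit operations. A computation is called \emph{fast} if it is deterministic
and takes $Np^{\Oh(1)}$ bit operations.

A quantity is computed \emph{to working accuracy} if its absolute error is
at most $2^{-cp}$, where $c$ is any prescribed constant. The constants in
the word length and the cost may depend on $c$. A sum of $2^{\Oh(p)}$
terms, each a product of a bounded number of factors of modulus
$2^{\Oh(p)}$, is obtained to working accuracy when the factors are. We use
this without further comment.

\subsection{Weighted polynomial spaces}

For distinct $z_1,\dots,z_N\in\C$, nonzero weights $w_1,\dots,w_N$ and
$1\le n<N$, let
\[
\WW=\left\{\big(w_kf(z_k)\big)_{k=1}^N:\ f\text{ is a polynomial},\
\deg f<n\right\},
\]
and let $\Pi=\Pi_w$ be the orthogonal projector onto $\WW$. A dilation of
the nodes does not change $\WW$, so we normalize to $|z_k|\le1/4$. The
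least distance between the normalized nodes is denoted by $\delta$. In
statements about cost we also assume that
\begin{equation}\label{size}
N,\quad1/\delta,\quad\max_k\big|\log|w_k|\big|\quad\text{are at most }
2^{\Oh(p)},
\end{equation}
and that the $z_k$ are fixed point numbers of $\Oh(p)$ bits.

\begin{lemma}\label{lem:graph}
Let $A$ be a scaled Cauchy matrix with distinct nodes and nonzero scale
factors, let $\lambda>0$, and put $\omega(z)=\prod_j(z-v_j)$. Take the
nodes $[u;v]$, before normalization, with the weights
\[
w_i=\frac{\alpha_i}{\omega(u_i)}\quad(i\le m),\qquad
w_{m+j}=\frac{\lambda}{\beta_j\,\omega'(v_j)}\quad(j\le n).
\]
Then $\WW=\{[Ax;\lambda x]:x\in\C^n\}$, and consequently
\begin{equation}\label{Piblocks}
\Pi=\begin{bmatrix}AA_\lambda^\dagger&\lambda(A_\lambda^\dagger)^*\\
\lambda A_\lambda^\dagger&\lambda^2(A^*A+\lambda^2I)^{-1}\end{bmatrix}.
\end{equation}
\end{lemma}

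\begin{proof}
The formula $f(z)=\omega(z)\sum_j\beta_jx_j/(z-v_j)$ is a bijection from
$\C^n$ onto the polynomials of degree less than $n$. It gives
$w_if(u_i)=(Ax)_i$ and $w_{m+j}f(v_j)=\lambda x_j$.
\end{proof}

For a set $S$ of $n$ indices, define numbers $\pi_k$ and an $N\times N$
matrix $K$ by
\begin{equation}\label{K}
\pi_k=w_k\prod_{l\in S\setminus\{k\}}(z_k-z_l),\qquad
K_{kl}=\begin{cases}\dfrac{\pi_k}{\pi_l\,(z_k-z_l)},&k\notin S,\ l\in S,\\[2mm]
0,&\text{otherwise.}\end{cases}
\end{equation}
Put $E_S=\Diag(\mathbf 1_S)$ and $B=E_S+K$. By Lagrange's interpolation
formula, $B$ is a projector onto $\WW$, in general an oblique one. Since
$B=BE_S$ and $B^*B=E_S+K^*K$, we have
\begin{equation}\label{PiK}
B\Pi=\Pi,\qquad\Pi B=B,\qquad\Pi=B(I+K^*K)^{-1}B^*.
\end{equation}
The block $\lambda A_\lambda^\dagger$ in \eqref{Piblocks} may be
exponentially small. The next lemma allows us to recover it from an
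approximation of $\Pi$ that has only a small absolute error.

\begin{lemma}\label{lem:comm}
Let $J=\Diag(I_m,-I_n)$, $\Delta=JK-KJ$ and $Y=(I-\Pi)\Delta\Pi$. Then
\[
J\Pi-\Pi J=Y-Y^*,\qquad\|\Delta\|\le(1+\|K\|)^2\,\|J\Pi-\Pi J\|.
\]
\end{lemma}

\begin{proof}
We have $\Delta=JB-BJ$. By \eqref{PiK}, $Y=(I-\Pi)J\Pi$, which gives the
identity. From $B=BE_S$ and $E_SB=E_S$ we get $BJB=BJ$. Hence, again by
\eqref{PiK},
\[
\Delta=(I-B)JB=(I-B)(J\Pi-\Pi J)B.
\]
Both $\|B\|$ and $\|I-B\|$ are at most $1+\|K\|$.
\end{proof}

\subsection{Hierarchical matrices}

Divide $[-\frac12,\frac12)^2$ into half-open dyadic squares. The squares of
level $j$ have side $2^{-j}$, and we stop at the first level whose side is
at most $\delta/4$. There are $\Oh(p)$ levels. We keep only the squares
that contain nodes, and identify each with the set of its indices.

Two squares of the same level form an \emph{admissible pair} $(Q,Q')$ if
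they do not touch, while their parents touch or coincide. Every pair of
distinct indices belongs to exactly one admissible pair. A square has at
most $27$ partners. If the level is $j$, then the distances between points
of $Q$ and points of $Q'$ lie in $[2^{-j},6\cdot2^{-j}]$. Moreover
$Q\subset\NN$ and $Q'\subset\FF$, where
\begin{equation}\label{NF}
\NN=\{k:|z_k-z_0|\le h\},\qquad\FF=\{k:|z_k-z_0|\ge2h\},
\end{equation}
$z_0$ is the centre of $Q$, and $h=\frac34\,2^{-j}$.

Let $\HH(r)$ be the set of $N\times N$ matrices all of whose admissible
blocks have rank at most $r$. Such a matrix is stored as its diagonal and
two factors for each block, and it is applied to a vector in $\Oh(Npr)$
operations. By \emph{hierarchical form} we mean this representation with
$r=p^{\Oh(1)}$ and with factors of norm $2^{\Oh(p)}$. Let $\Lambda=\Oh(p)$
be $27$ times the number of levels. The norm of a matrix with zero diagonal
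is at most $\Lambda$ times the largest norm of an admissible block.

The next two lemmas are standard \cite{GR,GH}. We include short proofs.

\begin{lemma}\label{lem:fmm}
Let $x,y\in\C^N$ have entries of modulus $2^{\Oh(p)}$. The matrices with
zero diagonal and off-diagonal entries $x_ky_l/(z_k-z_l)$ or
$x_ky_l\log|z_k-z_l|$ can be computed fast, in hierarchical form and to
working accuracy. For any index set $S$, the $N$ products
$\prod_{l\in S\setminus\{k\}}(z_k-z_l)$ can be computed fast with relative
errors $2^{-cp}$.
\end{lemma}

\begin{proof}
On an admissible pair with centres $z_0,z_0'$ we can write
$z_k-z_l=(z_0-z_0')(1+\xi_k-\xi_l')$ with $|\xi_k|,|\xi'_l|\le2^{-3/2}$.
Truncate the Taylor series of $(1+t)^{-1}$ and $\log(1+t)$ after $\Oh(p)$
terms, substitute $t=\xi_k-\xi_l'$, and expand in powers of $\xi_k$. This
gives factors of rank $\Oh(p)$, also for the real part of the logarithm.
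The pair contributes to the $k$-th product the factor
$(z_0-z_0')^{|S\cap Q'|}\exp\sum_{l\in S\cap Q'}\log(1+\xi_k-\xi'_l)$, and
these sums are evaluated from the same expansion.
\end{proof}

\begin{lemma}\label{lem:prod}
If $M,M'\in\HH(r)$, then $MM'\in\HH(\Oh(pr))$, and its representation is
found in $N(pr)^{\Oh(1)}$ operations.
\end{lemma}

\begin{proof}
Let $M_j$ be the part of $M$ on the admissible pairs of level $j$, and
regard the diagonal as level $\infty$. With the evident notation,
\[
MM'=M_\infty M'_\infty+\sum_{j<\infty}\big(M_jM'_{\ge j}+M_{>j}M'_j\big).
\]
Split $M_j$ and $M_j'$ into their blocks. This gives two terms of rank at
most $r$ for each admissible pair of level $j$. Their row and column
indices lie within distance $6\cdot2^{-j}$ of that pair. Their factors are
obtained in $\Oh(Npr^2)$ operations per level, since each stored block is
used $\Oh(1)$ times per level.

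A term of level $j$ joins only nodes at distance at most $12\cdot2^{-j}$.
It can therefore meet an admissible block of level $i$ only if $j\le i+3$,
and for each such $j$ only $\Oh(1)$ terms do so. Thus every admissible
block, and likewise every diagonal entry, is a sum of restrictions of
$\Oh(p)$ terms.
\end{proof}

The \emph{truncation} $\TT(M)$ replaces each admissible block of $M$ by a
best approximation of rank $r$. It is computed fast from QR factorizations
of the factors and a small singular value decomposition. These steps are
backward stable, so their rounding errors can be kept below a given
$\e=2^{-cp}$. Suppose that a matrix $R$ satisfies
$\sigma_{r+1}(R_{QQ'})\le\e$ for all admissible pairs. Then
$\sigma_{r+1}(M_{QQ'})\le\|M-R\|+\e$, and so, rounding errors included,
\begin{equation}\label{trunc}
\|\TT(M)-R\|\le2\Lambda\big(\|M-R\|+\e\big).
\end{equation}
A family of matrices $R$ is \emph{compressible} if for every constant $c$
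this hypothesis holds with a common, known $r=p^{\Oh(1)}$.

\begin{lemma}\label{lem:inv}
Let $H$ be Hermitian positive semidefinite with $\|H\|\le2^{\Oh(p)}$, and
let it be available in hierarchical form to working accuracy. If the family
$R_\tau=(I+\tau H)^{-1}$, $0<\tau\le1$, is compressible, then $R_1$ can be
computed fast, in hierarchical form and to working accuracy.
\end{lemma}

\begin{proof}
Choose $\e=2^{-cp}$ with $53^2\Lambda^4(1+\|H\|)\e\le1$, and let
$\|\widetilde H-H\|\le\e$. We increase $\tau$ and maintain a matrix $X$
with $\|X-R_\tau\|\le12\Lambda\e$. At the start, $\tau=\e^2$ and $X=I$.

Let $\tau'=(1+\eta)\tau\le1$ with $0<\eta\le1/(8\Lambda)$. Then
$(1+\eta)R_{\tau'}=R_\tau(I+\eta R_{\tau'})$. Starting from $Z=0$, iterate
\[
Z\leftarrow\TT\big(X(I+\eta Z)/(1+\eta)\big).
\]
Since $\|R_{\tau'}\|\le1$ and $\|X\|\le2$, \eqref{trunc} shows that the
error $e=\|Z-R_{\tau'}\|$ is replaced by at most
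\[
2\Lambda(12\Lambda\e+2\eta e+\e)\le e/2+26\Lambda^2\e.
\]
After $\Oh(p)$ iterations, $e\le53\Lambda^2\e$. Now set
$X\leftarrow\TT\big(2Z-Z(I+\tau'\widetilde H)Z\big)$. By the identity
$R-(2Z-ZR^{-1}Z)=(R-Z)R^{-1}(R-Z)$, the error before this truncation is at
most $(1+\|H\|)e^2+4\e\le5\e$. After it the error is at most $12\Lambda\e$,
as required. We reach $\tau=1$ in $\Oh(\Lambda p)$ such steps, and each is
fast by Lemma~\ref{lem:prod}.
\end{proof}

\section{Low Rank Structure of the Projector}\label{sec:rank}

The results of this section hold for all distinct nodes with $|z_k|\le1/4$
and all nonzero weights; \eqref{size} is not used. Fix a smooth function
$\psi:[0,\infty)\to[0,1]$ which equals $1$ on $[0,1]$ and $0$ on
$[2,\infty)$. Let $|z_0|\le1$ and $0<h\le1$, and put
$\varphi(z)=\psi(|z-z_0|/h)$.

We first show that a change of the weights moves little of the diagonal of
$\Pi$ into or out of a smoothly cut off disc.

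\begin{lemma}\label{lem:rigid}
If $e^{-t}\le|w_k'/w_k|\le e^t$ for all $k$, then
\[
\Big|\sum_k\varphi(z_k)\,(\Pi_{w'}-\Pi_w)_{kk}\Big|
\le C\big(t+\log(N/h)\big).
\]
\end{lemma}

\begin{proof}
For a nonsingular diagonal matrix $D$ and a subspace $\mathcal V$ with
basis matrix $V$, put $\vol(D,\mathcal V)=\det(V^*D^*DV)/\det(V^*V)$.
Choose an orthonormal basis $y_1,\dots,y_n$ of $\WW$ in which the form
$\|Dy\|^2$ is diagonal. The concavity of the logarithm gives
\begin{equation}\label{jensen}
\log\vol(D,\WW)=\sum_i\log\|Dy_i\|^2\ge2\sum_k\Pi_{kk}\log|D_{kk}|.
\end{equation}
Let $|\zeta|\le3$, suppose that $\mathsf d(\zeta)=\min_k|z_k-\zeta|>0$, and
put
\[
D=\Diag(z_k-\zeta),\qquad U_w(\zeta)=2\sum_k\Pi_{kk}\log|z_k-\zeta|.
\]
Apply \eqref{jensen} to $D$ and to $D^{-1}$. Since
$\vol(D^{-1},\WW)=1/\vol(D,D^{-1}\WW)$, we obtain
\[
\log\vol(D,D^{-1}\WW)\le U_w(\zeta)\le\log\vol(D,\WW).
\]
The polynomials of degree less than $n-1$ define a subspace $\WW_0$, which
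is a hyperplane both in $\WW$ and in $D^{-1}\WW$. If $\mathcal V$ is either
space and $y\in\mathcal V\setminus\WW_0$, then
\[
\frac{\vol(D,\mathcal V)}{\vol(D,\WW_0)}
=\frac{\dist(Dy,D\WW_0)^2}{\dist(y,\WW_0)^2}
\in\big[\mathsf d(\zeta)^2,\,16\big].
\]
Therefore
\begin{equation}\label{sandwich}
|U_w(\zeta)-\log\vol(D,\WW)|\le2\log\big(4/\mathsf d(\zeta)\big).
\end{equation}

Next consider the Christoffel function
\[
\chi_w(\zeta)=\min\Big\{\sum_k|w_kf(z_k)|^2:\ \deg f\le n,\ f(\zeta)=1\Big\},
\]
which is positive because $n<N$. The polynomials $1$ and $(z-\zeta)z^i$,
$0\le i<n$, arise from the monomials by a unit triangular transformation.
Their Gram determinant thus does not depend on $\zeta$. It equals
$\chi_w(\zeta)$ times the Gram determinant of the last $n$ of them. Hence
$\log\vol(D,\WW)=c_w-\log\chi_w(\zeta)$, with $c_w$ independent of $\zeta$.
By definition $|\log\chi_{w'}-\log\chi_w|\le2t$, and so \eqref{sandwich}
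yields
\begin{equation}\label{potdiff}
|U_{w'}(\zeta)-U_w(\zeta)-c_{w'}+c_w|
\le2t+4\log\big(4/\mathsf d(\zeta)\big).
\end{equation}

Green's formula gives
\[
\sum_k\varphi(z_k)(\Pi_w)_{kk}=\frac1{4\pi}\int_\C U_w\,\nabla^2\varphi .
\]
The Laplacian $\nabla^2\varphi$ has integral zero, is bounded by $C/h^2$,
and vanishes outside the disc $|\zeta-z_0|\le2h$. The set where
$\mathsf d<s$ has area at most $N\pi s^2$. The mean of $\log(4/\mathsf d)$
over the disc is therefore at most
$\log(2\sqrt N/h)+\frac12\le C\log(N/h)$. Integrating \eqref{potdiff}
against $|\nabla^2\varphi|$ completes the proof.
\end{proof}

\begin{theorem}\label{th:rank}
Let $\NN$ and $\FF$ be given by \eqref{NF}, with $|z_0|\le1$ and $0<h\le1$.
For all distinct nodes with $|z_k|\le1/4$, all nonzero weights and all
$1\le n<N$,
\[
\sigma_j(\Pi_{\NN\FF})\le\frac Nh\,e^{-j/C},\qquad j=1,2,\dots
\]
More generally, if $D$ is diagonal with $\|D\|\le1$ and $d\ge1$ is an
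integer, then
$\sigma_j\big([(D\Pi)^d]_{\NN\FF}\big)\le(N/h)\,e^{-j/(Cd)}$.
\end{theorem}

\begin{proof}
Let the columns of $V$ be an orthonormal basis of $\WW$, and put
\[
\Omega_s=\Diag\big(e^{s\varphi(z_k)}\big),\qquad
F(s)=\log\det(V^*\Omega_s^2V).
\]
Then $F(0)=0$ and $F'(s)=2\sum_k\varphi(z_k)(\Pi_{\Omega_sw})_{kk}$. By
Lemma~\ref{lem:rigid} there is an absolute constant $C_0$ such that
\[
F(t)+F(-t)=\int_0^t\big(F'(s)-F'(-s)\big)\,ds\le C_0t^2
\qquad\text{for }t\ge\log(N/h).
\]
The matrix $R=\Omega_t\Pi\Omega_{-t}=(\Omega_tV)(\Omega_{-t}V)^*$ is
idempotent of rank $n$. Its $n$ nonzero singular values are therefore at
least $1$. The product of their squares is $e^{F(t)+F(-t)}$. It follows
that
\[
\sigma_1(R)\cdots\sigma_j(R)\le e^{C_0t^2/2}\qquad\text{for every }j.
\]
The product of the $j$ largest singular values is the norm of the $j$-th
compound matrix, so it is submultiplicative. Hence
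$\sigma_j((DR)^d)\le e^{C_0dt^2/(2j)}$.

Now $(DR)^d=\Omega_t(D\Pi)^d\Omega_{-t}$, and $\varphi$ equals $1$ on $\NN$
and $0$ on $\FF$. The $(\NN,\FF)$ block of $(DR)^d$ is thus $e^t$ times
that of $(D\Pi)^d$, whence
\[
\sigma_j\big([(D\Pi)^d]_{\NN\FF}\big)\le\exp\Big(-t+\frac{C_0dt^2}{2j}\Big).
\]
If $j/(C_0d)\ge\log(N/h)$, we take $t=j/(C_0d)$ and obtain the claim with
$C=2C_0$. Otherwise the claimed bound exceeds $1$ and holds trivially.
\end{proof}

\section{Selection of Interpolation Nodes}\label{sec:select}

We want a set $S$ for which $K$ in \eqref{K} is of moderate size. A set of
rows of maximal volume gives $|K_{kl}|\le1$ by Cramer's rule \cite{Knuth},
but we must find a good set fast. We solve a smoothed equilibrium problem,
in which each node carries a charge between $0$ and $1$, and then round the
charges.

\subsection{The logarithmic kernel}

Put
\[
\rho=\frac{\delta}{16N},\qquad
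\gamma=8\Big(\max_k\big|\log|w_k|\big|+N\log\frac1\rho+\log(8N)\Big),
\]
and define two real symmetric matrices by
\[
G^0_{kl}=-\log\max(|z_k-z_l|,\rho),\qquad G_{kl}=G^0_{kl}+\gamma.
\]
Then $\|G\|_\infty\le\Gamma:=N(\gamma+\log(1/\rho))\le2^{\Oh(p)}$. The
potential of $q\in\R^N$ is
\[
P_q(z)=\sum_lq_l\big(\gamma-\log\max(|z-z_l|,\rho)\big).
\]
Let $D_k$ be the closed disc of radius $\rho$ about $z_k$, and let $\nu_k$
be the normalized arc length on its boundary. Then
$-\nabla^2P_q=2\pi\sum_kq_k\nu_k$. The function $P_q$ is harmonic inside
$D_k$, and $\int P_q\,d\nu_k=P_q(z_k)=(Gq)_k$.

\begin{lemma}\label{lem:max}
For every nonnegative diagonal matrix $W$, the matrix $I+GW$ is
nonsingular, and
\[
\|(I+GW)^{-1}GW\|_\infty\le2,\qquad\|(I+GW)^{-1}\|_\infty\le3.
\]
In particular, $G$ is positive semidefinite.
\end{lemma}

\begin{proof}
Suppose that $(I+GW)x=GWy$ with real $x,y$. Put $q=W(y-x)$, so that $x=Gq$.
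Let $M$ be the maximum of $|P_q|$ on the disc $|z|\le e^\gamma$. The means
of $P_q$ over the circles of radii $\rho$ and $\delta/2$ about $z_k$ differ
by $q_k\log(8N)$, so $|q_k|\le2M$. Consequently
\begin{align*}
|P_q|&\le2NMe^{-\gamma}\le M/4&&\text{on }|z|=e^\gamma,\\
|P_q-x_k|&\le2NM\cdot2\rho/\delta=M/4&&\text{on }D_k.
\end{align*}
Assume that $M>0$ and, changing all signs if necessary, that
$M=\max P_q$. The function $P_q$ is subharmonic outside the discs $D_k$
with $q_k>0$. Its maximum is not attained on the outer circle, so it is
attained on such a disc. There $x_k<y_k$, and hence
$M\le\|y\|_\infty+M/4$. In all cases $\|x\|_\infty\le M\le2\|y\|_\infty$.

The choice $y=0$ shows nonsingularity, and the first bound follows. The
second follows from $(I+GW)^{-1}=I-(I+GW)^{-1}GW$. Since $I+sG$ is
nonsingular for all $s\ge0$, $G$ has no negative eigenvalue.
\end{proof}

The proof of the next lemma adapts the argument of \cite{BH}.

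\begin{lemma}\label{lem:cacc}
Let $W$ be diagonal with entries in $[0,1]$. Then $(I+GW)^{-1}$ can be
applied fast, to working accuracy, to any vector of norm $2^{\Oh(p)}$.
\end{lemma}

\begin{proof}
Put $R=(I+W^{1/2}GW^{1/2})^{-1}$. Then $\|R\|\le1$ and
$(I+GW)^{-1}=I-GW^{1/2}RW^{1/2}$. By Lemmas~\ref{lem:fmm}
and~\ref{lem:inv}, it suffices to show that these matrices $R$ form a
compressible family. We prove, for the sets \eqref{NF} and every integer
$t\ge1$, that
\begin{equation}\label{Rrank}
\sigma_{Ct^3+1}(R_{\NN\FF})\le2^{1-t}\sqrt N\,\Gamma/\rho.
\end{equation}
This is trivial if $t>N$. It is also trivial if $h<\delta/2$, since then
$|\NN|\le1$. We may thus assume that $\rho\le h/(8t)$.

Let $y$ be a real vector supported on $\FF$, and put $x=Ry$ and
$q=W^{1/2}x$. For $k\notin\FF$ we have
\begin{equation}\label{local}
x_k=-W_{kk}^{1/2}P_q(z_k),\qquad q_k=-W_{kk}P_q(z_k).
\end{equation}
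For $0\le i\le t$, let $\mathcal B_i$ be the disc about $z_0$ of radius
$\frac74h-\frac{i}{2t}h$. For $i<t$ there is a function $\eta$ with
Lipschitz constant at most $8t/h$ which is $1$ on $\mathcal B_{i+1}$, is
$0$ outside $\mathcal B_i$, and is constant on each $D_k$. To construct it,
take a radial function that falls linearly from $1$ to $0$ across the
middle half of the annulus. Compose it with the $2$-Lipschitz map that
collapses each $D_k$ to $z_k$, stretches $\rho\le|z-z_k|\le2\rho$ radially
onto $|z-z_k|\le2\rho$, and fixes all other points. This map moves points
by at most $\rho$.

By \eqref{local},
\[
\int\nabla P_q\cdot\nabla(\eta^2P_q)=2\pi\sum_k\eta(z_k)^2q_kP_q(z_k)\le0.
\]
Since $|\nabla(\eta P_q)|^2=\nabla P_q\cdot\nabla(\eta^2P_q)
+P_q^2|\nabla\eta|^2$, it follows that
\[
\|\nabla(\eta P_q)\|_{L^2}\le(8t/h)\,\|P_q\|_{L^2(\mathcal B_i)}.
\]
Cover $\mathcal B_i$ by $\Oh(t^2)$ squares of a grid with spacing
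$h/(16t)$. Require that $\eta P_q$ have mean zero on each of them. These
are $\Oh(t^2)$ linear conditions on $y$. Under them, Poincar\'e's
inequality gives
\[
\|P_q\|_{L^2(\mathcal B_{i+1})}\le\|\eta P_q\|_{L^2}
\le\tfrac12\|P_q\|_{L^2(\mathcal B_i)}.
\]
Impose the conditions for all $i<t$. We have $|P_q|\le\Gamma\|y\|$ on
$\mathcal B_0$, and $D_k\subset\mathcal B_t$ for $k\in\NN$. The mean value
property on $D_k$ and \eqref{local} now give
$|x_k|\le2^{-t}(2h/\rho)\Gamma\|y\|$ for $k\in\NN$. This holds on a
subspace of codimension $\Oh(t^3)$, so \eqref{Rrank} follows from the
Courant--Fischer theorem.
\end{proof}

\subsection{The equilibrium problem}

Let $g(s)=1/(1+e^{-s})$ and $\phi_k=\log|w_k|+\gamma n$. We use the
inequality $|g''|\le g'$, which implies $g'(s+t)\le e^{|t|}g'(s)$.

\begin{lemma}\label{lem:equil}
The equation $q=g(\phi-Gq)$ has a solution which can be computed fast to
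working accuracy. It satisfies $|\sum_kq_k-n|<1/4$.
\end{lemma}

\begin{proof}
For each $T\ge1$, Brouwer's theorem gives a vector $\Phi_T$ with
\[
\Phi_T=G\,g\big((\phi-\Phi_T)/T\big),\qquad\|\Phi_T\|_\infty\le\Gamma.
\]
We follow $\Phi_T$ down to $T=1$ and then take $q=g(\phi-\Phi_1)$.

\emph{A Newton step.} Suppose that $x=\Phi-\Phi_T$ satisfies
$\|x\|_\infty\le\e T$ with $\e\le0.1$. Put $s=(\phi-\Phi)/T$,
$W=\Diag(g'(s))/T$ and
\[
\Phi^+=\Phi-(I+GW)^{-1}\big(\Phi-Gg(s)\big).
\]
By Taylor's theorem, $g(s+x/T)-g(s)=W(x+y)$ with $\|y\|_\infty\le\e^2T$.
Therefore $\Phi-Gg(s)=(I+GW)x+GWy$, and Lemma~\ref{lem:max} gives
\begin{equation}\label{newton}
\|\Phi^+-\Phi_T\|_\infty\le2\e^2T.
\end{equation}
The step is computed fast, to working accuracy, by Lemmas~\ref{lem:fmm}
and~\ref{lem:cacc}.

\emph{A change of $T$.} Let $s_0=\log(100\Gamma)$ and
$0<\tau\le1/(100s_0)$, and suppose that $T'=T/(1+\tau)\ge1$. Put
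\[
x=\Phi_{T'}-\Phi_T,\qquad s=(\phi-\Phi_T)/T,\qquad s'=(\phi-\Phi_{T'})/T'.
\]
Let $\bar s$ be $s$ with its entries clipped to $[-s_0,s_0]$, and let
$s''=s+\tau(s-\bar s)$. Corresponding entries of $s$ and $s''$ are equal,
or lie beyond the same end of this interval. Hence $y=g(s'')-g(s)$
satisfies $\|y\|_\infty\le e^{-s_0}$. Also $s'-s''=\tau\bar s-x/T'$. By the
mean value theorem there is a nonnegative diagonal $W$ with
\[
x=G\big(g(s')-g(s)\big)=GW(\tau T'\bar s-x)+Gy.
\]
Lemma~\ref{lem:max} now gives
\begin{equation}\label{cool}
\|\Phi_{T'}-\Phi_T\|_\infty\le2\tau T's_0+3\Gamma e^{-s_0}\le0.05\,T'.
\end{equation}

\emph{The path.} We maintain $\|\Phi-\Phi_T\|_\infty\le0.04\,T$, starting
from $T=100\Gamma$ and $\Phi=0$. By \eqref{cool}, the error after a change
of $T$ is at most $0.1\,T'$. By \eqref{newton}, one Newton step computed
with error at most $0.02$ restores the invariant. After
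$\Oh(s_0^2)=\Oh(p^2)$ changes we reach $T=1$. Then $\Oh(p)$ further Newton
steps give working accuracy.

Finally, $s=\phi-Gq$ has the entries
\begin{equation}\label{s}
s_k=\log|w_k|-(G^0q)_k-\mu,\qquad\mu=\gamma\Big(\sum_lq_l-n\Big).
\end{equation}
If $\mu\ge\gamma/4$, then every $s_k\le-\gamma/8\le-\log(8N)$. This gives
$\sum q_l\le1/8<n$, a contradiction. If $\mu\le-\gamma/4$, then in the same
way $\sum q_l\ge N-1/8>n$, again a contradiction.
\end{proof}

\subsection{Rounding}

\begin{lemma}\label{lem:round}
Let $\widehat q\in[0,1]^N$ have fixed point entries of $\Oh(p)$ bits, with
$|\sum_k\widehat q_k-n|<1$. A set $S$ of $n$ indices can be found fast such
that
\[
\{k:\widehat q_k=1\}\subset S\subset\{k:\widehat q_k>0\},\qquad
\|G^0(\mathbf 1_S-\widehat q)\|_\infty\le C\log(1/\rho).
\]
\end{lemma}

\begin{proof}
Call an entry fractional if it lies in $(0,1)$. Attach to each node the
vector of the six monomials of degree at most two in its real and imaginary
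parts. Process the squares from the finest level to the coarsest. In a
square $Q$, as long as the vectors of the fractional entries are linearly
dependent, move these entries along a linear dependence until one of them
reaches $0$ or $1$.

At most six fractional entries remain in $Q$, so each square starts with at
most $24$. The change made in $Q$ has $1$-norm at most $24$ and annihilates
all real polynomials of degree at most two. The remaining fractional
entries are uniquely determined by the entries equal to $1$ and by the six
moments of $\widehat q$ over $Q$. They are thus rationals of $\Oh(p)$ bits,
and the procedure is fast in exact arithmetic. The total sum is preserved.
At the end, the last fractional entries can therefore be rounded so that
exactly $n$ entries equal $1$. This defines $S$.

Put $x=\mathbf 1_S-\widehat q$ and fix $k$. We claim that
\begin{equation}\label{disc}
\Big|\sum_lx_l\,\psi(|z_l-z_k|/t)\Big|\le C\qquad(0<t\le1).
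\end{equation}
For a dyadic side $\ell\le t$, there are $\Oh((t/\ell)^2)$ squares meeting
the support of the test function. By Taylor's theorem, the change made in
each contributes $\Oh((\ell/t)^3)$. The sum over all such $\ell$ is
$\Oh(1)$. Once these levels have been processed, the support contains
$\Oh(1)$ fractional entries, and only those can change later. If $t$ is
smaller than the finest side, the support contains only $z_k$. This proves
\eqref{disc}.

With $c_0=\int_1^2\psi(s)\,ds/s$ we have
\[
\int_\rho^1\psi(|z_l-z_k|/t)\,\frac{dt}t=
\begin{cases}G^0_{kl}+c_0,&l\ne k,\\ G^0_{kk},&l=k.\end{cases}
\]
Since $|\sum_{l\ne k}x_l|\le2$, the lemma follows by integrating
\eqref{disc}.
\end{proof}

\begin{theorem}\label{th:select}
Under \eqref{size}, a set $S$ of $n$ indices can be found fast such that
\[
|\pi_k|\le(N/\delta)^C|\pi_l|\qquad\text{for all }k\notin S,\ l\in S.
\]
In particular, $\|K\|\le(N/\delta)^{C+1}$.
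\end{theorem}

\begin{proof}
Compute the vector $q$ of Lemma~\ref{lem:equil} with error at most $1/(8N)$
in each entry. Replace the computed entries that lie within $1/(4N)$ of $0$
or $1$ by that value, and call the result $\widehat q$. Then
$\|\widehat q-q\|_1\le1/2$. Lemma~\ref{lem:round} applies and gives a set
$S$ with $\|G^0(\mathbf 1_S-q)\|_\infty\le C\log(1/\rho)$. By \eqref{K} and
\eqref{s}, for every $k$,
\[
\log|\pi_k|=\log|w_k|-(G^0\mathbf 1_S)_k+\Oh\big(\log(1/\rho)\big)
=s_k+\mu+\Oh\big(\log(1/\rho)\big).
\]
If $l\in S$, then $\widehat q_l>0$. Hence $g(s_l)=q_l>1/(8N)$, and so
$s_l>-\log(8N)$. In the same way $s_k<\log(8N)$ for $k\notin S$. On
subtracting, $\mu$ cancels, and we obtain
$\log|\pi_k/\pi_l|\le C\log(N/\delta)$.
\end{proof}

\section{Fast Algorithms for the Tikhonov Regularization Problem}
\label{sec:alg}

We first compute the projector. We then treat the two classes of matrices
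in turn, and finally their singular values.

\begin{theorem}\label{th:proj}
Under \eqref{size}, $\Pi$ can be computed fast, in hierarchical form and to
working accuracy.
\end{theorem}

\begin{proof}
Choose $S$ by Theorem~\ref{th:select}. Compute the $\pi_k$ by
Lemma~\ref{lem:fmm} and divide them by $\min_{l\in S}|\pi_l|$. Then $\pi_k$
for $k\notin S$ and $1/\pi_l$ for $l\in S$ have modulus $2^{\Oh(p)}$. By
Lemmas~\ref{lem:fmm} and~\ref{lem:prod}, we obtain $K$ and $H=K^*K$ in
hierarchical form.

For $0<\tau\le1$, multiply the weights outside $S$ by $\sqrt\tau$, and let
$\Pi^{(\tau)}$ be the resulting projector. This replaces $K$ by
$\sqrt\tau K$, so \eqref{PiK} gives
\[
(I+\tau H)^{-1}=E_S\Pi^{(\tau)}E_S+(I-E_S).
\]
Theorem~\ref{th:rank} holds for all weights. This family is therefore
compressible, with $r=\Oh(p)$. Lemma~\ref{lem:inv} yields $(I+H)^{-1}$, and
\eqref{PiK} yields $\Pi$.
\end{proof}

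\subsection{Cauchy matrices}

\begin{algo}[Scaled Cauchy matrix, $\lambda>0$]\label{alg}\leavevmode
\begin{enumerate}
\item Form the weights of Lemma~\ref{lem:graph} by Lemma~\ref{lem:fmm}.
\item Select $S$ by Theorem~\ref{th:select}.
\item Compute $\Pi$ by Theorem~\ref{th:proj}, and $\Delta=JK-KJ$ by
Lemma~\ref{lem:fmm}.
\item With $Y=(I-\Pi)\Delta\Pi$, evaluate $(Y^*-Y)[b;0]/(2\lambda)$ by
matrix--vector products. Return its last $n$ entries as $\widehat x$.
\item Return the first $m$ entries of $(I-\Pi)[b;0]$ as $\widehat r$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{th:cauchy}
Let a scaled Cauchy matrix $A\in\C^{m\times n}$ and $\lambda\ge0$ satisfy
Assumption A, and let $b\in\C^m$. A deterministic algorithm computes
$\widehat x$ and $\widehat r$ with
\[
\|\widehat x-x_\lambda\|\le2^{-p}\|A_\lambda^\dagger\|\,\|b\|,\qquad
\|\widehat r-r_\lambda\|\le2^{-p}\|b\|.
\]
It uses numbers of $\Oh(p)$ bits and $(m+n)p^{\Oh(1)}$ bit operations.
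\end{theorem}

\begin{proof}
Let $\lambda>0$. After a dilation by $2^{-p-3}$, the nodes and weights of
Lemma~\ref{lem:graph} satisfy \eqref{size}. Thus Algorithm~\ref{alg} is
fast and $\|K\|\le2^{Cp}$.

Each entry of $K$ is a product of $\Oh(N)$ factors, taken from the node
differences, the scale factors, $\lambda$, and their reciprocals. Rounding
the nodes to fixed point, and rounding the scale factors and weights,
changes each entry by a relative amount $2^{-cp}$, with $c$ as large as we
please. The same holds for $\Delta$. By \eqref{PiK}, $\Pi$ changes only
within working accuracy. These roundings can therefore be included in the
errors below.

Let $\e=2^{-cp}$. We compute $\Pi$ with error at most $\e$. The matrix
$\Delta$ has at most two nonzero blocks, with entries
$\pm2\pi_k/(\pi_l(z_k-z_l))$. The norm of each block is at least
$\max|\pi_k|\cdot\max|1/\pi_l|$, the maxima being over its rows and
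columns. We divide by these maxima before applying Lemma~\ref{lem:fmm}, and
so obtain $\Delta$ with error at most $\e\|\Delta\|$.

By Lemma~\ref{lem:comm} and \eqref{Piblocks},
\[
(Y^*-Y)[b;0]=[0;2\lambda x_\lambda],\qquad
\|\Delta\|\le2(1+\|K\|)^2\lambda\|A_\lambda^\dagger\|.
\]
Hence
\[
\|\widehat x-x_\lambda\|\le C\e\|\Delta\|\,\|b\|/\lambda
\le\e\,2^{Cp}\|A_\lambda^\dagger\|\,\|b\|.
\]
A large enough $c$ gives the first bound. The second is immediate from
\eqref{Piblocks}.

Now let $\lambda=0$, and put $\nu=\min(m,n)$. By Cauchy's determinant
formula, a $\nu\times\nu$ submatrix $A_0$ satisfies
$\big|\log|\det A_0|\big|\le2^{Cp}$. Since
$\sigma_\nu(A)\ge|\det A_0|/\|A\|^{\nu-1}$, we have
\begin{equation}\label{range}
\exp(-2^{Cp})\le\sigma_\nu(A)\le\sigma_1(A)\le\exp(2^{Cp}).
\end{equation}
Take $\lambda'=2^{-p}\exp(-2^{Cp})$. The singular value decomposition shows
that
\[
\|A_{\lambda'}^\dagger-A_0^\dagger\|\le4^{-p}\|A_0^\dagger\|,\qquad
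\|AA_{\lambda'}^\dagger-AA_0^\dagger\|\le4^{-p}.
\]
It remains to apply the first part to $\lambda'$, with $p$ multiplied by a
constant.
\end{proof}

\subsection{Vandermonde matrices}

We use the known passage to a Cauchy matrix by a discrete Fourier transform
\cite{Demmel}, with a rotation that keeps the new nodes away from the old
ones.

\begin{theorem}\label{th:vdm}
Under Assumption A, the conclusion of Theorem~\ref{th:cauchy} also holds
for a scaled Vandermonde matrix and for its transpose.
\end{theorem}

\begin{proof}
Let $A=[\beta_ja_j^{i-1}]\in\C^{m\times n}$. By sorting the arguments of
the nonzero numbers $a_j^m$, find $\theta$ with $|\theta|=1$ whose argument
differs from each of them by at least $\pi/(2n)$. Let $u_1,\dots,u_m$ be
the $m$-th roots of $\theta$. The matrix $F=m^{-1/2}[\bar u_k^{\,i-1}]$ is
unitary, and a geometric sum gives
\[
(FA)_{kj}=\frac{u_k}{\sqrt m}\cdot
\frac{\beta_j(1-\bar\theta a_j^m)}{u_k-a_j}.
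\]
By the choice of $\theta$,
\[
|u_k-a_j|\ge\frac1{mn},\qquad
|1-\bar\theta a_j^m|\ge\frac{\max(1,|a_j|^m)}n.
\]
Thus $FA$ is a scaled Cauchy matrix which satisfies Assumption A with $p$
multiplied by a constant. Its scale factors are computed with relative
errors $2^{-cp}$. As shown in the preceding proof, these errors and the
rounding of the $u_k$ are harmless. The transpose of a scaled Cauchy matrix
is again one. Finally,
\[
A_\lambda^\dagger=(FA)_\lambda^\dagger F,\qquad
(A^\top)_\lambda^\dagger=F^\top\big((FA)^\top\big)_\lambda^\dagger.
\]
The residual is transformed by $F^*$ in the first case and is unchanged in
the second. The unitary factors are applied by the fast Fourier transform,
with normwise relative error $2^{-cp}$.
\end{proof}

\begin{remark}
The diagonal of $\Pi$ is stored explicitly. Hence the quantity
$\tr(AA_\lambda^\dagger)$, which is needed in generalized cross-validation,
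is also obtained, with absolute error $2^{-p}$.
\end{remark}

\begin{remark}
For the two matrices in \eqref{classes}, a penalty $\lambda^2\|Lx\|^2$ with
a nonsingular diagonal $L$ is absorbed into the $\beta_j$. If $AL^{-1}$
satisfies Assumption A, the error bound then holds for $Lx_\lambda$ and the
matrix $AL^{-1}$.
\end{remark}

\subsection{Singular values}

\begin{theorem}\label{th:svd}
Let $A$ be a scaled Cauchy or Vandermonde matrix satisfying Assumption A.
For any $j\le\min(m,n)$ and $0<\e<1$, the singular value $\sigma_j(A)$ can
be computed deterministically, with relative error at most $\e$, in
$(m+n)(p/\e)^{\Oh(1)}$ bit operations.
\end{theorem}

\begin{proof}
By the proof of Theorem~\ref{th:vdm}, it suffices to treat Cauchy matrices.
Write $\sigma_i=\sigma_i(A)$ and fix $\lambda$ in the range \eqref{range}.
The lower right block $\Pi_{22}$ of \eqref{Piblocks} has the eigenvalues
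$y_i=\lambda^2/(\sigma_i^2+\lambda^2)$. We have $y_i\le\frac12-\frac\e4$ if
$\sigma_i\ge\lambda e^\e$, and $y_i\ge\frac12+\frac\e4$ if
$\sigma_i\le\lambda e^{-\e}$. Put
\[
d=\lceil8\e^{-2}\log(8N)\rceil,\qquad
f(y)=\sum_{0\le i\le d/2}\binom diy^i(1-y)^{d-i}.
\]
On $[0,1]$ we have $0\le f\le1$. By Hoeffding's inequality, $f(y_i)$ is
within $1/(8N)$ of $1$ in the first case and of $0$ in the second. Thus
\begin{equation}\label{count}
\#\{i:\sigma_i\ge\lambda e^{\e}\}-\tfrac18\le\tr\,f(\Pi_{22})
\le\#\{i:\sigma_i>\lambda e^{-\e}\}+\tfrac18.
\end{equation}

Let $D=\Diag(0_m,I_n)$, so that $\tr\,\Pi_{22}^i=\tr\,(D\Pi)^i$ for
$i\ge1$. Replace $p$ by $p'=d^2p$. By Theorem~\ref{th:rank}, the matrices
$(D\Pi)^i$ with $i\le d$ are compressible. We compute them from
Theorem~\ref{th:proj} by repeated multiplication and truncation. By
\eqref{trunc}, the tolerance is amplified by at most $(8\Lambda)^d$. The
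moduli of the coefficients of $f$ sum to at most $3^d$. Since
$N(24\Lambda)^d\le2^{\Oh(p')}$, we obtain $\tr\,f(\Pi_{22})$ with error at
most $1/8$, in $N(p/\e)^{\Oh(1)}$ bit operations.

If the computed trace is at least $j-\frac12$, then
$\sigma_j>\lambda e^{-\e}$ by \eqref{count}. Otherwise
$\sigma_j<\lambda e^\e$. By \eqref{range}, $\Oh(p+\log(1/\e))$ steps of
bisection on $\log\lambda$ determine $\log\sigma_j$ to within $2\e$.
Dividing $\e$ by a constant finishes the proof.
\end{proof}

\section{An Example}

Let $A$ be the Hilbert matrix of order $n$, with $u_i=i$ and $v_j=1-j$, and
let $b_i=(-1)^{i-1}$. This is the square version of the Cauchy example in
\cite{DWQ}. Let $\sigma=\sigma_n(A)$, which is exponentially small in $n$,
and let $y$ be its unit eigenvector. Take $\lambda=0$ or
$\sigma^2\le\lambda\le\sigma$. Assumption A then holds with
$p=\Oh(\log n)$.

The entries of $A^{-1}$ have checkerboard signs. By Perron's theorem the
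entries of $y$ alternate in sign, so $|y^\top b|=\|y\|_1\ge1$. Since
$\|A_\lambda^\dagger\|=\sigma/(\sigma^2+\lambda^2)$, we obtain
\[
\|A_\lambda^\dagger\|\le|y^\top x_\lambda|\le\|x_\lambda\|
\le\sqrt n\,\|A_\lambda^\dagger\|.
\]
Theorem~\ref{th:cauchy} therefore gives a relative error of at most
$2^{-p}\sqrt n$. Any fixed negative power of $n$ is reached with words of
$\Oh(\log n)$ bits, in $n(\log n)^{\Oh(1)}$ bit operations.

In contrast, the unstructured perturbation $\sigma yy^\top$ of $A$
multiplies $y^\top x_\lambda$ by
$2(\sigma^2+\lambda^2)/(4\sigma^2+\lambda^2)\le4/5$. It changes $x_\lambda$
by at least $\|x_\lambda\|/(5\sqrt n)$. To guarantee a smaller error from
normwise backward stability alone, one needs a precision of order $n$ bits.

\section{Concluding Remarks}

Under Assumption A, standard-form Tikhonov regularization and LS problems
with Cauchy or Vandermonde matrices can be solved in $(m+n)p^{\Oh(1)}$ bit
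operations, to the normwise accuracy indicated by their structured
condition numbers. The nodes need not lie on a curve, and neither total
positivity nor a bound on the condition number of $A$ is required.

These are complexity results. The exponent of $p$ in our proofs is large,
the algorithms have not been implemented, and we make no claim about their
speed in practice. Three questions are left for future work: a general
matrix $L$ in the penalty, componentwise error bounds, and a cost
polynomial in $\log(1/\e)$ instead of $1/\e$ in Theorem~\ref{th:svd}.

\begin{thebibliography}{99}\small

\bibitem{BH} M. Bebendorf and W. Hackbusch, Existence of $\HH$-matrix
approximants to the inverse FE-matrix of elliptic operators with
$L^\infty$-coefficients, {\em Numer. Math.}, 95 (2003), 1--28.

\bibitem{BF} J. Beck and T. Fiala, ``Integer-making'' theorems,
{\em Discrete Appl. Math.}, 3 (1981), 1--8.

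\bibitem{BT} B. Beckermann and A. Townsend, On the singular values of
matrices with displacement structure, {\em SIAM J. Matrix Anal. Appl.}, 38
(2017), 1227--1248.

\bibitem{CCDM} N. Castro-Gonz\'alez, J. Ceballos, F. M. Dopico and
J. M. Molera, Accurate solution of structured least squares problems via
rank-revealing decompositions, {\em SIAM J. Matrix Anal. Appl.}, 34 (2013),
1112--1128.

\bibitem{CT} J. M. Combes and L. Thomas, Asymptotic behaviour of
eigenfunctions for multiparticle Schr\"odinger operators, {\em Comm. Math.
Phys.}, 34 (1973), 251--270.

\bibitem{Demmel} J. Demmel, Accurate singular value decompositions of
structured matrices, {\em SIAM J. Matrix Anal. Appl.}, 21 (1999), 562--580.

\bibitem{DDHK} J. Demmel, I. Dumitriu, O. Holtz and P. Koev, Accurate and
efficient expression evaluation and linear algebra, {\em Acta Numer.}, 17
(2008), 87--145; arXiv:0712.4027.

\bibitem{DWQ} H.-A. Diao, Y. Wei and S. Qiao, Structured condition numbers
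of structured Tikhonov regularization problem and their estimations,
arXiv:1601.02333, 2016.

\bibitem{DM} F. M. Dopico and J. M. Molera, Accurate solution of structured
linear systems via rank-revealing decompositions, {\em IMA J. Numer.
Anal.}, 32 (2012), 1096--1116.

\bibitem{DS} P. D. Dragnev and E. B. Saff, Constrained energy problems with
applications to orthogonal polynomials of a discrete variable, {\em J.
Anal. Math.}, 72 (1997), 223--259.

\bibitem{GH} L. Grasedyck and W. Hackbusch, Construction and arithmetics of
$\HH$-matrices, {\em Computing}, 70 (2003), 295--334.

\bibitem{GR} L. Greengard and V. Rokhlin, A fast algorithm for particle
simulations, {\em J. Comput. Phys.}, 73 (1987), 325--348.

\bibitem{HKT} W. Hackbusch, B. N. Khoromskij and E. E. Tyrtyshnikov,
Approximate iterations for structured matrices, {\em Numer. Math.}, 109
(2008), 365--383.

\bibitem{Hansen} P. C. Hansen, {\em Rank-Deficient and Discrete Ill-Posed
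Problems}, SIAM, Philadelphia, 1998.

\bibitem{Knuth} D. E. Knuth, Semi-optimal bases for linear dependencies,
{\em Linear Multilinear Algebra}, 17 (1985), 1--4.

\bibitem{MZ} L. Meng and B. Zheng, Structured condition numbers for the
Tikhonov regularization of discrete ill-posed problems, {\em J. Comput.
Math.}, 35 (2017), 169--186.

\bibitem{Pan} V. Y. Pan, {\em Structured Matrices and Polynomials: Unified
Superfast Algorithms}, Birkh\"auser, Boston, 2001.

\bibitem{PT} V. Y. Pan and E. P. Tsigaridas, Nearly optimal computations
with structured matrices, arXiv:1404.4768, 2014.

\bibitem{Rakhmanov} E. A. Rakhmanov, Equilibrium measure and the
distribution of zeros of the extremal polynomials of a discrete variable,
{\em Sb. Math.}, 187 (1996), 1213--1228.

\bibitem{WEB} H. Wilber, E. N. Epperly and A. H. Barnett, Superfast direct
inversion of the nonuniform discrete Fourier transform via hierarchically
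semi-separable least squares, arXiv:2404.13223, 2024.

\end{thebibliography}
\end{document}
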